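# An Asymptotically Sharp Trade-off for Extending the ACCIM Algorithm to Inconsistent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a consistent linear system, each sweep of the projected aggregation method ACCIM yields the point of a Krylov subspace closest to the solution. We ask how much of this property can be kept by a method that is not told whether the system is consistent. We work in exact arithmetic, with matrices of full column rank whose singular values lie in a known interval with endpoint ratio $\kappa$.

Suppose that, after $N$ sweeps, the error must be within a factor $C\ge1$ of the best Krylov error at sweep $N-d$ on consistent systems, and within a factor $R$ on all systems, where $1\le d<N$. We give an algorithm, with essentially the cost of conjugate gradients, that achieves every pair $C\le R$ with
$$CR=\frac{\kappa^2}{4d}\tan\frac{\pi}{4d}.$$
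For overdetermined systems with at least $3N$ unknowns, we prove that every deterministic method using the matrix only through products has $CR$ at least $1-12Cd/\kappa$ times this value. The constant is therefore sharp as $Cd/\kappa\to0$. In the same sense, the cost of reproducing ACCIM exactly on consistent systems is $R=(\kappa^2/d)\tan(\pi/(4d))$.

**Key words.** Projected Aggregation Methods, Minimal Error Methods, Inconsistent System, Lower Bounds.

## 1 Introduction

In image reconstruction and related applications, one has to solve a large sparse system
$$Ax=b,\qquad A\in\Re^{m\times n},\tag{1.1}$$
without knowing in advance whether its equations can all be satisfied. If they can, the accelerated simultaneous projection algorithm ACCIM of Scolnik, Echebest, Guardarucci and Vacchino [15] minimizes the Euclidean distance to the solution over a growing Krylov subspace. Its iterates are those of Craig's method [4]. Its step length, however, relies on the optimal residual being zero.

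Two remedies for the inconsistent case are considered in [15]. One replaces the Euclidean norm by the norm of the normal equations, which is the norm minimized by CGLS and LSQR [9, 11]. The other, ALACCIM, keeps the Euclidean norm by running ACCIM on an augmented consistent system; it is developed further in [16]. Neither retains the minimal error property for (1.1), even when (1.1) happens to be consistent. This raises the question studied here: *if a method has to remain nearly as good as ACCIM on consistent systems, how good can it be on inconsistent ones?*

The closest earlier work is that of Hallman [7, 8], who adapts Craig's method to least squares problems by means of a lower bound on the smallest singular value. He obtains absolute error bounds that are sharp for the information computed. The LSLQ method [6] minimizes the Euclidean error on all systems, but over a smaller subspace.

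Comparisons with the best Krylov approximation form a separate line of work. The error of CGLS is at most $\kappa$ times the best one (see [14, (2.2)]), and bounds of this kind for the Lanczos method are developed in [1, 3, 14]. Applied to the normal equations, they give one constant for consistent and inconsistent systems alike. The lower bounds of [5, 10] concern the number of products needed to reach a prescribed accuracy. To our knowledge, the relation between the two constants has not been studied. The form of the question is borrowed from the consistency–robustness trade-offs for online algorithms with predictions [12], the prediction here being that the optimal residual vanishes.

In this paper we determine that relation asymptotically. Let the singular values of $A$ lie in a known interval with endpoint ratio $\kappa$, and put
$$\Gamma=\frac{\kappa^2}{d}\tan\frac{\pi}{4d},\qquad
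\psi(C)=\max_{0\le\rho\le1}\rho(1-C\rho)=\begin{cases}1-C,&0\le C\le1/2,\\ 1/(4C),&C\ge1/2.\end{cases}\tag{1.2}$$
The constants $C$ and $R$ measure the loss on consistent systems and on all systems, respectively, when a delay of $d$ sweeps is allowed (Definition 2). The value $C=0$ means reproducing ACCIM, and $C=1$ means being at most $d$ sweeps behind it.

Let $R^*(C)$ be the infimum of the values $R$ attainable, together with $C$, by deterministic methods that use $A$ only through $N$ sweeps of products. We prove that, in exact arithmetic,
$$(1-12\theta)\,\Gamma\psi(C)\ \le\ R^*(C)\ \le\ \Gamma\psi(C)\tag{1.3}$$
whenever $1\le d<N$, $m>n\ge3N$ and $\theta=\max\{1,C\}\,d/\kappa\le1/12$.

Section 2 recalls ACCIM and its optimality. Section 3 presents the algorithm that gives the upper bound in (1.3). Section 4 contains the lower bound, comparisons and conclusions.

## 2 The ACCIM algorithm

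Throughout, $\|\cdot\|$ is the 2-norm and the arithmetic is exact. We fix $0<\ell<L$ and put $\kappa=\sqrt{L/\ell}$. The system (1.1) is called *admissible* if the spectrum of $H=A^TA$ lies in $[\ell,L]$. We write
$$c=A^Tb,\qquad x^*=H^{-1}c,\qquad r^*=b-Ax^*.$$
Let $P_j$ be the orthogonal projector onto $\mathcal K_j=\mathrm{span}\{c,Hc,\dots,H^{j-1}c\}$, with $\mathcal K_0=\{0\}$, and let
$$D_j=\|x^*-P_jx^*\|.\tag{2.1}$$

We start from $x^0=0$, use equal weights, and do not require normalized rows. Another starting point is handled by a translation. A fixed positive diagonal matrix of weights $W$, such as that of ACCAV in [15], is handled by passing to the system $W^{1/2}Ax=W^{1/2}b$.

**Algorithm 1** *(ACCIM)*

- **Initialization:** Set $x^0=0$.
- **Iterative Step:** If $Ax^j=b$, keep $x^j$ from now on. Otherwise, let $s^j$ be the component of $A^T(b-Ax^j)$ orthogonal to $s^{j-1}$ (the whole vector if $j=0$), and set
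$$x^{j+1}=x^j+\frac{\|b-Ax^j\|^2}{\|s^j\|^2}\,s^j.$$

### 2.1 Properties of ACCIM

The following properties are classical for Craig's method. We include the short proof because it identifies our benchmark.

**Lemma 1** *If the system is admissible and consistent, then*

*(i) $x^j=P_jx^*$, so that $\|x^j-x^*\|=D_j$;*

*(ii) $D_k^2-D_N^2=\sum_{j=k}^{N-1}\|x^{j+1}-x^j\|^2$ for $k<N$.*

**Proof.** Suppose that $x^j=P_jx^*\ne x^*$, and that $s^0,\dots,s^{i-1}$ is an orthogonal basis of $\mathcal K_i$ for each $i\le j$. The vector $A^T(b-Ax^j)=H(x^*-x^j)$ lies in $\mathcal K_{j+1}$. For $j\ge1$ it is orthogonal to $\mathcal K_{j-1}$, because $H\mathcal K_{j-1}\subset\mathcal K_j$. Hence $s^j\in\mathcal K_{j+1}$ and $s^j\perp\mathcal K_j$. Moreover,
$$\langle s^j,x^*-x^j\rangle=\|A(x^*-x^j)\|^2=\|b-Ax^j\|^2>0.$$
Thus $s^j\neq0$, and the step adds to $x^j$ the component of $x^*$ along $s^j$. This proves (i) by induction. Part (ii) follows from the orthogonality of the steps. □

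**Remark 1** *For an inconsistent system, $D_j$ is the error that ACCIM would have if it were given the consistent right-hand side $b-r^*$.*

## 3 Inconsistent case

### 3.1 Measuring the loss

**Definition 1** *A sweep is one product $Ax$ followed by one product $A^Tu$. A method with $N$ sweeps is a deterministic rule which knows $m,n,b,\ell,L$, chooses each vector to be multiplied from the earlier results, and returns a point $\hat x\in\Re^n$ after $N$ sweeps. It has no other access to $A$.*

Neither the vectors multiplied nor the output need belong to a Krylov subspace. Algorithm 1 computes $x^N$ in $N$ sweeps.

From now on we fix integers $1\le d<N$ and write
$$k=N-d,\qquad\Delta=\|(P_N-P_k)x^*\|=(D_k^2-D_N^2)^{1/2}.$$
By Lemma 1 and Remark 1, $\Delta^2$ is the sum of the squares of the last $d$ steps of ACCIM on the consistent right-hand side.

**Definition 2** *Let $C,R\ge0$. A method with $N$ sweeps is of type $(C,R)$ if*
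$$\|\hat x-x^*\|^2\le D_N^2+C^2\Delta^2\quad\text{for every consistent admissible system,}$$
$$\|\hat x-x^*\|^2\le D_N^2+R^2\Delta^2\quad\text{for every admissible system.}$$

**Remark 2** *For $C,R\ge1$, these conditions imply that the errors are at most $CD_k$ and $RD_k$, respectively. The lower bound of Section 4 uses only systems with $D_N=0$, for which the two formulations agree. Both sides of (1.3) therefore also hold in the simpler formulation of the abstract.*

### 3.2 The guarded algorithm

Let $y^j$ be the CGLS iterate, which minimizes $\|b-Ay\|$ over $\mathcal K_j$. The point $P_Nx^*$ lies on the line through $y^{N-1}$ along the next conjugate direction. The algorithm computes the step along that line that would be correct for a consistent system, and caps it by means of $\ell$. It then shortens the step according to the share of the direction that was generated during the last $d$ sweeps.

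**Algorithm 2** *(Guarded ACCIM, or GACCIM)*

- **Initialization:** Given $C\ge0$, set $y^0=0$, $r^0=b$ and $p^0=g^0=A^Tb$. Whenever some $g^j$ vanishes, stop and return $y^j$.
- **Iterative Step:** For $j=0,\dots,N-2$, compute $\alpha_j=\|g^j\|^2/\|Ap^j\|^2$ and
$$y^{j+1}=y^j+\alpha_jp^j,\qquad r^{j+1}=r^j-\alpha_jAp^j,$$
$$g^{j+1}=A^Tr^{j+1},\qquad p^{j+1}=g^{j+1}+\frac{\|g^{j+1}\|^2}{\|g^j\|^2}\,p^j.$$
- **Output:** With $\omega_j=\sum_{i=0}^{j-1}\|g^i\|^{-2}$, define
$$v=\frac{p^{N-1}}{\|p^{N-1}\|},\qquad h=\omega_N^{-1/2},\qquad\rho=\Big(1-\frac{\omega_k}{\omega_N}\Big)^{1/2},$$
$$t_0=\min\Big\{\frac{\|r^{N-1}\|^2}{h},\ \frac h\ell\Big\},\qquad t=\max\{0,1-C\rho\}\,t_0.\tag{3.1}$$
Return $\hat x=y^{N-1}+tv$.

This is a method with $N$ sweeps. The loop is CGLS, and the output does not feed back into it, so a single run serves for all choices of $N$, $d$ and $C$.

**Remark 3** *The relation between the iterates of CGLS and of Craig's method is known [11, 13]. The idea of restraining Craig's step with a lower spectral bound is due to Hallman [7, 8]. The new ingredients are the factor $1-C\rho$ and Lemma 4 below.*

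### 3.3 Error bounds

If Algorithm 2 stops early, it returns $x^*$. We may therefore assume that $g^0,\dots,g^{N-1}$ are nonzero. We use the following standard facts about conjugate gradients [9]. For $j\le N$, the vectors $g^0,\dots,g^{j-1}$ form an orthogonal basis of $\mathcal K_j$. For $j<N$,
$$g^j=H(x^*-y^j),\qquad Hp^j\perp\mathcal K_j,\qquad p^j=\|g^j\|^2\sum_{i=0}^{j}\frac{g^i}{\|g^i\|^2}.$$
Consequently $v=h\sum_{i<N}g^i/\|g^i\|^2$, and
$$\langle c,v\rangle=\langle g^{N-1},v\rangle=h,\qquad\|(I-P_k)v\|=\rho,\qquad v\perp H\mathcal K_{N-1}.\tag{3.2}$$

**Lemma 2** *Let $y=y^{N-1}$ and $t^*=\langle x^*-y,v\rangle$. Then*

*(i) $P_Nx^*=y+t^*v$ and $t^*h=\|r^{N-1}\|^2-\|r^*\|^2$;*

*(ii) $0\le t^*\le h/\ell$;*

*(iii) $\rho\,t^*\le\Delta$.*

**Proof.** By (3.2) and a count of dimensions, $\mathcal K_N$ is the orthogonal sum of $H\mathcal K_{N-1}$ and the line spanned by $v$. Since $g^{N-1}\perp\mathcal K_{N-1}$, we have $x^*-y\perp H\mathcal K_{N-1}$. Hence $P_N(x^*-y)=t^*v$. As $g^{N-1}\in\mathcal K_N$,
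$$\|A(x^*-y)\|^2=\langle g^{N-1},x^*-y\rangle=t^*h.$$
The left-hand side equals $\|r^{N-1}\|^2-\|r^*\|^2$, which proves (i). It is also at least $\ell\|x^*-y\|^2\ge\ell(t^*)^2$, which proves (ii).

All $\alpha_j$ are positive, so $y$ and $v$ are both nonnegative combinations of the orthogonal vectors $g^i$. Thus $\langle(I-P_k)y,(I-P_k)v\rangle\ge0$, and
$$\Delta=\|(I-P_k)(y+t^*v)\|\ge t^*\rho.\qquad\square$$

The constant in (1.2) comes from a shifted Chebyshev polynomial. Put
$$M=\frac1d\tan\frac\pi{4d},\qquad\text{so that}\qquad\Gamma=\kappa^2M,\qquad\frac{\pi}{4d^2}\le M\le\frac1{d^2}.\tag{3.3}$$

**Lemma 3** *There are a polynomial $F$ of degree $d$ and points $M\le\lambda_1<\dots<\lambda_d=1$ such that*
$$F(0)=0,\qquad F'(0)=1,\qquad|F|\le M\ \text{ on }[0,1],\qquad F(\lambda_i)=(-1)^{i-1}M.$$

**Proof.** Let $\phi=\pi/(2d)$, and for $\lambda\in[0,1]$ define
$$F(\lambda)=-M\cos\big(d\arccos(\cos\phi-(1+\cos\phi)\lambda)\big),\qquad\lambda_i=\frac{\cos\phi-\cos2i\phi}{1+\cos\phi}.$$
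The bound and the values of $F$ are immediate, and $F'(0)=Md(1+\cos\phi)/\sin\phi=1$. Finally,
$$\lambda_1/M=d\tan(\phi/2)\,(1+2\cos\phi).$$
This equals $1$ for $d=1$, and is at least $\frac\pi4(1+\sqrt2)>1$ for $d\ge2$. □

The next estimate is the main step. It shows that the cap $h/\ell$ can be large relative to $\Delta$ only if $\rho$ is not small. In that case (3.1) shortens the step.

**Lemma 4** *For every admissible system, $h\le LM\rho\,\Delta$.*

**Proof.** We use the following observation twice. Let $X$ be symmetric with spectrum in $[\ell,L]$, and let $\Pi$ be the orthogonal projector onto a subspace $\mathcal U$. The operator $X_{\mathcal U}=(\Pi X^{-1}|_{\mathcal U})^{-1}$ on $\mathcal U$ is symmetric, has spectrum in $[\ell,L]$, and satisfies
$$X_{\mathcal U}\,\Pi z=Xz\qquad\text{whenever }Xz\in\mathcal U.\tag{3.4}$$

First take $T=H_{\mathcal K_N}$. By (3.4), $T$ agrees with $H$ on $\mathcal K_{N-1}$, and $TP_Nx^*=c$. Let
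$$\mathcal V=\mathrm{span}\{Tv,\dots,T^dv\}.$$
For $z\in\mathcal K_k$ and $1\le j\le d$ we have $T^jz=H^jz\in H\mathcal K_{N-1}$. By (3.2), $\langle T^jv,z\rangle=0$. Thus $\mathcal V\perp\mathcal K_k$.

Write $G(\lambda)=LF(\lambda/L)=\lambda q(\lambda)$, where $q(0)=1$. Both $G(T)v$ and $q(T)v-v$ belong to $\mathcal V$, and $c\in\mathcal K_k$. Therefore
$$h=\langle c,q(T)v\rangle=\langle P_Nx^*,G(T)v\rangle=\langle(P_N-P_k)x^*,G(T)v\rangle\le\Delta\,\|G(T)v\|.\tag{3.5}$$

Now take $S=T_{\mathcal V}$, and let $\Pi$ project onto $\mathcal V$. By (3.4), $S\,\Pi T^{j-1}v=T^jv$ for $1\le j\le d$. By induction, $T^jv=S^j\Pi v$ for these $j$. Since $G(0)=0$, it follows that
$$G(T)v=G(S)\,\Pi v.$$
Lemma 3 gives $\|G(S)\|\le LM$. Since $\mathcal V\perp\mathcal K_k$, we also have $\|\Pi v\|\le\|(I-P_k)v\|=\rho$. Substitution in (3.5) completes the proof. □

**Theorem 1** *For all $C\ge0$ and $1\le d<N$, Algorithm 2 has the following properties.*

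*(i) It is of type $\big(C,\ \max\{C,\Gamma\psi(C)\}\big)$.*

*(ii) On every admissible system, $\|\hat x-x^*\|^2\le D_N^2+\max\{C^2\Delta^2,\ \|r^*\|^2/\ell\}$.*

**Proof.** By Lemma 2(i),
$$\|\hat x-x^*\|^2=D_N^2+(t-t^*)^2.\tag{3.6}$$
Parts (i) and (ii) of Lemma 2 show that $t_0\ge t^*$. Hence $t\ge(1-C\rho)t^*$, and part (iii) gives
$$t^*-t\le C\rho\,t^*\le C\Delta.\tag{3.7}$$
If the system is consistent, then $t_0=t^*$, so $t\le t^*$ and $|t-t^*|\le C\Delta$. In general, Lemma 4 gives
$$t-t^*\le\max\{0,1-C\rho\}\,\frac h\ell\le\Gamma\rho\max\{0,1-C\rho\}\,\Delta\le\Gamma\psi(C)\,\Delta.$$
Together with (3.6) and (3.7), this proves (i).

If $t>t^*$, then both $t-t^*\le\|r^*\|^2/h$ and $t-t^*\le h/\ell$. Multiplying these inequalities gives $(t-t^*)^2\le\|r^*\|^2/\ell$. With (3.7), this proves (ii). □

**Remark 4** *The usual Chebyshev estimate gives $D_k\le2\big(\frac{\kappa-1}{\kappa+1}\big)^k\|x^*\|$. For fixed $C$ and $d$, the outputs of Algorithm 2 therefore converge to the least squares solution at this rate. For $C=0$ the output does not depend on $d$. It then equals the ACCIM iterate on consistent systems and satisfies Theorem 1 for all delays at once.*

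## 4 A Lower Bound for Deterministic Methods

### 4.1 Two systems that cannot be told apart

The first lemma reduces the lower bound to a statement about tridiagonal matrices. Its proof uses the adversarial choice of bases of Nemirovsky [10]. For a vector $\xi$, we denote by $\mathrm{tail}(\xi)$ the vector of its last $d$ coordinates. A symmetric tridiagonal matrix is *unreduced* if none of its subdiagonal entries vanishes.

**Lemma 5** *Let $T$ and $T'$ be unreduced symmetric tridiagonal matrices of order $N$, with spectra in $[\ell,L]$, such that $T=T'+\beta^2e_Ne_N^T$. Let $\xi$ and $\xi'$ be the first columns of their inverses. If $m>n\ge3N$ and a method of type $(C,R)$ exists, then*
$$\|\xi'-\xi\|\le C\,\|\mathrm{tail}(\xi')\|+R\,\|\mathrm{tail}(\xi)\|.\tag{4.1}$$

**Proof.** Cholesky factorization in reverse order gives $T'=B^TB$, where $B$ is lower bidiagonal, with diagonal $\sigma_1,\dots,\sigma_N>0$ and subdiagonal $\beta_2,\dots,\beta_N$. Let $\beta_{N+1}$ be either $0$ or $\beta$.

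Consider an orthonormal basis $v_1,\dots,v_N,\hat v_1,\dots,\hat v_{n-N}$ of $\Re^n$ (the right vectors) and orthonormal vectors $u_1,\dots,u_{N+1},\hat u_1,\dots,\hat u_{n-N}$ in $\Re^m$ (the left vectors). Define
$$Av_i=\sigma_iu_i+\beta_{i+1}u_{i+1},\qquad A\hat v_i=\sqrt L\,\hat u_i,\qquad b=u_1/\sigma_1.\tag{4.2}$$
With the convention $\beta_1v_0=0$, we have
$$A^Tu_i=\sigma_iv_i+\beta_iv_{i-1}\quad(i\le N),\qquad A^T\hat u_i=\sqrt L\,\hat v_i.\tag{4.3}$$

For $\beta_{N+1}=0$ the system is consistent and $H$ has matrix $T'\oplus LI$. For $\beta_{N+1}=\beta$, the matrix is $T\oplus LI$. Both systems are admissible, with $c=v_1$ and $\mathcal K_j=\mathrm{span}\{v_1,\dots,v_j\}$ for $j\le N$. Their least squares solutions are $\sum\xi_i'v_i$ and $\sum\xi_iv_i$. In both cases $D_N=0$, and $\Delta$ is the norm of the corresponding tail.

We choose the vectors while the method runs, each new one being orthogonal to all earlier ones on its side. Start with any unit vector $u_1$. Before sweep $j$, the vectors $v_1,\dots,v_{j-1}$, $u_1,\dots,u_j$ and some pairs $(\hat v_i,\hat u_i)$ have been chosen.

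1. The method asks for $Ax$. If $x$ is outside the span of the chosen right vectors, add a pair whose right vector brings it into that span. Answer by (4.2).
2. The method asks for $A^Tu$. If $u$ is outside the span of the chosen left vectors, add a pair whose left vector brings it into that span. Choose $v_j$ and answer by (4.3). Then choose $u_{j+1}$.

At most $2N\le n-N$ pairs are used. Hence all these choices are possible, and the families can be completed at the end. No answer involves $\beta_{N+1}$, so the method returns the same point for both systems. The triangle inequality and Definition 2 give (4.1). □

To make Lemma 4 nearly an equality, we use the persymmetric Jacobi matrix whose eigenvalues are the points of Lemma 3. The weights in its construction are classical; see [2].

**Lemma 6** *There is an unreduced symmetric tridiagonal matrix $J$ of order $d$, with eigenvalues $\lambda_1,\dots,\lambda_d$, such that for some $\nu>0$*
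$$\|J^{-1}e_1\|=\|J^{-1}e_d\|=\nu,\qquad e_d^TJ^{-1}e_1=M\nu^2.$$

**Proof.** Let $w_i>0$ be proportional to $\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$, with $\sum w_i=1$. By the formula for divided differences,
$$\sum_i(-1)^{i-1}w_i\,q(\lambda_i)=0\qquad\text{for every polynomial $q$ of degree at most }d-2.\tag{4.4}$$
Put $\Lambda=\mathrm{diag}(\lambda_i)$, $f=(\sqrt{w_i})_i$ and $f'=((-1)^{i-1}\sqrt{w_i})_i$. Orthonormalize the independent vectors $f,\Lambda f,\dots,\Lambda^{d-1}f$. The first vector obtained is $f$, and by (4.4) the last one can be taken to be $f'$.

The matrix $J$ of $\Lambda$ in this basis is tridiagonal and unreduced, and the first assertion holds with $\nu^2=\sum w_i\lambda_i^{-2}$. Applying (4.4) to $q(\lambda)=(F(\lambda)-\lambda)/\lambda^2$, which is zero if $d=1$, we obtain
$$e_d^TJ^{-1}e_1=\sum_i(-1)^{i-1}\frac{w_i}{\lambda_i}=\sum_i(-1)^{i-1}\frac{w_iF(\lambda_i)}{\lambda_i^2}=M\nu^2.\qquad\square$$

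### 4.2 The lower bound

**Theorem 2** *Let $1\le d<N$, $m>n\ge3N$, $C\ge0$ and $\theta=\max\{1,C\}\,d/\kappa$. Every method with $N$ sweeps, in the sense of Definition 1, that is of type $(C,R)$ satisfies*
$$R\ge(1-12\theta)\,\Gamma\psi(C).$$

**Proof.** We may assume $\theta\le1/12$. Put $\bar C=\max\{1,C\}$. For a parameter $\tau\in(0,4\bar C]$, let
$$\mu=\frac{\theta}{4\bar C^2},\qquad\varepsilon=\mu\tau,\qquad\gamma=(1-6\theta)\kappa^2.$$
Then $\mu\le\theta/4$ and $\varepsilon\le\theta$, and we have
$$\mu+\varepsilon^2\le\theta/3,\qquad\mu\tau^2\le4\theta.\tag{4.5}$$

*Step 1: two matrices of order $d+1$.* With $J$ from Lemma 6, define the unit vectors $a=J^{-1}e_1/\nu$ and $a'=J^{-1}e_d/\nu$. Note that $e_d^Ta=M\nu$. Index the coordinates of $\Re^{d+1}$ by $0,\dots,d$, and put
$$Z=(-\varepsilon a,\ I_d)\in\Re^{d\times(d+1)},\qquad z=(1,\varepsilon a)\in\Re^{d+1},\qquad T=M\mu\,e_0e_0^T+Z^TJZ.$$
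Since $Ja=e_1/\nu$, the matrix $T$ is tridiagonal and unreduced. Using $Zz=0$, one checks by multiplication that
$$T^{-1}=\frac{zz^T}{M\mu}+\begin{pmatrix}0&0\\0&J^{-1}\end{pmatrix}.\tag{4.6}$$
In particular,
$$\xi:=T^{-1}e_0=\frac z{M\mu},\qquad\|\mathrm{tail}(\xi)\|=\frac\tau M,\qquad T^{-1}e_d=\nu\,(\tau,\ a'+\mu\tau^2a).$$

Let $\zeta=\|a'+\mu\tau^2a\|$, so that $|\zeta-1|\le4\theta$ by (4.5). For the rest of this proof, $v$, $\rho$ and $h$ denote
$$v=\frac{T^{-1}e_d}{\|T^{-1}e_d\|},\qquad\rho=\|\mathrm{tail}(v)\|=\frac{\zeta}{\sqrt{\tau^2+\zeta^2}},\qquad h=e_0^Tv=\frac{\tau\rho}\zeta.$$
Define $T'=(T^{-1}+\gamma vv^T)^{-1}$. As $Tv$ is a multiple of $e_d$, the Sherman–Morrison formula gives $T=T'+\beta^2e_de_d^T$ for some $\beta>0$. The first column of $(T')^{-1}$ is
$$\xi'=\xi+\gamma h\,v.\tag{4.7}$$

*Step 2: the spectra.* We have $\|J\|=1$, $\|J^{-1}\|\le1/M$, $M\le1$ and $\|Z\|^2=\|z\|^2=1+\varepsilon^2$. By (3.3), (4.5) and (4.6),
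$$\|T\|\le1+\frac\theta3,\qquad\|T^{-1}\|\le\frac{1+\varepsilon^2+\mu}{M\mu}\le\Big(1+\frac\theta3\Big)\frac{16}\pi\,\theta\kappa^2\le\frac{11}2\,\theta\kappa^2.$$
Hence
$$\|T\|\,\|(T')^{-1}\|\le\|T\|\,(\|T^{-1}\|+\gamma)\le\Big(1+\frac\theta3\Big)\Big(1-\frac\theta2\Big)\kappa^2<\kappa^2.$$
Since $0\prec T'\preceq T$, there is $s>0$ such that $sT$ and $sT'$ both have spectrum in the open interval $(\ell,L)$.

*Step 3: the vectors $\xi$ and $\xi'$ satisfy (4.1).* If $k=1$, this follows from Lemma 5 applied to $sT$ and $sT'$, because (4.1) is homogeneous.

If $k>1$, take an unreduced symmetric tridiagonal matrix $T_0$ of order $k-1$ with spectrum in $(\ell,L)$. For $\eta>0$ put
$$T_\eta=\begin{pmatrix}T_0&-\eta\,e_{k-1}e_0^T\\-\eta\,e_0e_{k-1}^T&sT\end{pmatrix},$$
and define $T'_\eta$ in the same way from $T'$. For small $\eta$, these two matrices satisfy the hypotheses of Lemma 5.

The corner entry $\chi=e_{k-1}^TT_0^{-1}e_1$ is nonzero because $T_0$ is unreduced. By block elimination, the last $d+1$ coordinates of the first columns of the two inverses are
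$$\frac{\eta\chi}s\big(\xi+O(\eta^2)\big)\qquad\text{and}\qquad\frac{\eta\chi}s\big(\xi'+O(\eta^2)\big).$$
Apply Lemma 5 and discard the first $k-1$ coordinates on the left-hand side. Dividing by $\eta|\chi|/s$ and letting $\eta\to0$ gives (4.1) for $\xi$ and $\xi'$.

*Step 4: the choice of $\tau$.* By (4.1) and (4.7),
$$\gamma h\le C\Big(\frac\tau M+\gamma h\rho\Big)+R\,\frac\tau M.$$
Substitute $h=\tau\rho/\zeta$. Whenever $C\rho\le1$, we get
$$C+R\ge\frac{\gamma M}\zeta\,\rho(1-C\rho)\ge\frac{1-6\theta}{1+4\theta}\,\Gamma\rho(1-C\rho).\tag{4.8}$$

The number $\rho$ depends continuously on $\tau$. It tends to $1$ as $\tau\to0$, and at $\tau=4\bar C$ it is at most $\zeta/\tau<1/(2\bar C)$. Thus it takes every value in $[1/(2\bar C),1)$. The supremum of $\rho(1-C\rho)$ over this interval is $\psi(C)$. Therefore
$$C+R\ge(1-10\theta)\,\Gamma\psi(C).$$
Finally, $\psi(C)\ge1/(4\bar C)$ and (3.3) give
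$$\Gamma\psi(C)\ge\frac{\pi\bar C}{16\,\theta^2}.\tag{4.9}$$
Since $\theta\le1/12$, this implies $C\le\theta\,\Gamma\psi(C)$, and the theorem follows. □

For $\theta\le1/12$, the last inequality also shows that the maximum in Theorem 1(i) equals $\Gamma\psi(C)$. Theorems 1 and 2 together therefore prove (1.3).

**Remark 5** *For $k\ge2$, an arbitrarily small inconsistency suffices. For the inconsistent system built from $T_\eta$, we have $\|b\|^2=e_1^T(T'_\eta)^{-1}e_1$ and $\|Ax^*\|^2=e_1^TT_\eta^{-1}e_1$. Both tend to $e_1^TT_0^{-1}e_1$ as $\eta\to0$. Theorem 2 thus remains true if the constant $R$ is required only for systems with $\|r^*\|\le\delta\|b\|$, for any fixed $\delta>0$.*

**Remark 6** *Knowledge of $\ell$ cannot be dispensed with. Under the hypotheses of Theorem 2, let $\theta\le1/12$, and suppose that a method has the constant $C$ on all consistent systems of full column rank with $\|A\|^2\le L$. Then $\gamma$ may be taken arbitrarily large while $T$ and $s$ stay fixed. By the first inequality in (4.8), the method has no finite constant $R$ on the admissible systems.*

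### 4.3 Comparisons

CGLS corresponds to $t=0$ in (3.6). By Lemmas 2 and 4,
$$(t^*)^2\le t^*h/\ell\le\Gamma\rho\,t^*\Delta\le\Gamma\Delta^2,$$
so it is of type $(\sqrt\Gamma,\sqrt\Gamma)$, where $\sqrt\Gamma\le\kappa/d$. Table 4.1 collects the guarantees.

| Method | Consistent systems | All systems |
|---|---|---|
| GACCIM, $C=0$ | $0$ (equals ACCIM) | $\Gamma$ |
| GACCIM, $C=1$ | $1$ (at most $d$ sweeps behind) | $\Gamma/4$ |
| GACCIM, $1/2\le C\le\sqrt\Gamma/2$ | $C$ | $\Gamma/(4C)$ |
| CGLS | $\sqrt\Gamma$ | $\sqrt\Gamma$ |

Table 4.1: Guaranteed constants of Definition 2, for $d\le\kappa/12$.

Under the hypotheses of Theorem 2, the loss of CGLS on consistent systems is unavoidable in order of magnitude. If $\theta\le1/24$, that theorem and (4.9) give $R>2\kappa/d$. Hence every method with $R\le2\kappa/d$ has $\max\{1,C\}>\kappa/(24d)$.

ALACCIM with equal weights is also a method in the sense of Definition 1, but it has no finite constant $C$. Indeed, if $H=LI$ and the system is consistent, then $D_1=0$, whereas each major iteration of ALACCIM only divides the error by $1+L$.

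### 4.4 Conclusions

When a lower bound on the singular values is known, the minimal error property of ACCIM can be kept, exactly or approximately, by a method that also solves inconsistent systems. For deterministic methods based on products, with $m>n\ge3N$, $C\ge1$ and $Cd/\kappa\to0$, the optimal constants satisfy
$$C\,R^*(C)\sim\frac{\kappa^2}{4d}\tan\frac\pi{4d}.$$
This value is attained by changing one step length in the output of CGLS.

These are worst-case results in exact arithmetic, and we have not studied rounding errors or performance on reconstruction problems. The lower bound does not cover randomized methods, or methods such as ART that read individual rows of the matrix. The exact constant when $Cd$ is comparable to $\kappa$ also remains to be found.
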